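# The exact worst-case limit of bounded-order preconditioning in sparsity-promoting MAP estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a two-dimensional discrete gradient, the priorconditioned iterative alternating sequential (IAS) algorithm repeatedly solves weighted Laplacian systems. The weights, of contrast $\kappa$, are determined by the current $N$-pixel image. Lindbloom, Glaubitz, and Gelb solve these systems by conjugate gradients with a discrete cosine transform (DCT) preconditioner that ignores the weights. We study how much better one can do in the worst case over images and right-hand sides. A preconditioner has *order* $\delta$ if it is a sum of arbitrary matrix-valued functions of at most $\delta$ weights each. We prove three results.

(1) Fix $\kappa$, $\delta$, and $t$, and let the permitted number $s$ of jumps in the image grow. The best relative energy error after $t$ steps with a positive definite preconditioner of order $\delta$ tends exactly to the Chebyshev bound of degree $(\delta+1)t$. This holds even with $o(s)$ bits of arbitrary preprocessing and an arbitrary correction of rank $o(s)$. We assume that the preconditioned eigenvalues lie between $2^{-o(s)}$ and $2^{o(s)}$, and the proof needs very large $s$.

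(2) The best weight-independent positive definite preconditioner needs $\min\{s,\sqrt\kappa\}$ steps to halve the error, up to a squared logarithmic factor.

(3) At every grid size, any preconditioner of order $\delta$ needs at least $\min\{\kappa,N\}^{1/4}/(5\sqrt{\delta+1})$ steps to halve the error.

**Key words.** Image reconstruction, hierarchical Bayesian learning, priorconditioning, conjugate gradients, lower bounds

**AMS subject classifications.** 65F08, 65F10, 65F22, 68Q17

## 1. Introduction

Many imaging tasks ask for an image $\mathbf x\in\mathbb R^N$ given noisy linear data

$$\mathbf y=F\mathbf x+\mathbf e,\tag{1.1}$$

under the assumption that its discrete gradient $R\mathbf x$ is sparse. Hierarchical Bayesian models express this assumption by giving each component of $R\mathbf x$ an unknown variance $\theta_e$. The IAS algorithm then seeks a maximum a posteriori (MAP) estimate by updating $\boldsymbol\theta$ and $\mathbf x$ in turn [1].

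Lindbloom, Glaubitz, and Gelb [12] extended this algorithm, and its acceleration by priorconditioning, to transforms with nontrivial kernels. Their method applies the pseudoinverse of $D_{\boldsymbol\theta}^{-1/2}R$ many times. For large images, each application is a run of preconditioned conjugate gradients (PCG) with the preconditioner $(R^TR)^\dagger$, which the DCT diagonalizes [7]. They set multigrid aside because $\boldsymbol\theta$ changes at every IAS iteration. Later work [13] bounds the spectrum of the outer, priorconditioned system. Our subject is the inner system.

The spectrum produced by Laplacian preconditioning is well understood [6], and inexpensive weight-dependent modifications have been proposed for high contrast, such as the Green–Jacobi preconditioner [11]. The closest lower bounds we know do not say how much such modifications can achieve. Greenbaum [8] identifies the worst-case PCG error for a *given* spectrum, but a different preconditioner might cluster that spectrum. The negative results of [17] concern circulant-like matrix algebras. The matrix-vector lower bounds of [16, 4] concern unknown general matrices, whereas a weighted grid Laplacian is revealed by a bounded number of products.

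### Preconditioners that depend on the weights

Our main result, Theorem 3.2, determines the limiting minimax error over a large class of positive definite preconditioners. The class allows arbitrary dense matrices, arbitrary nonlinear functions of boundedly many weights at a time, and a limited amount of unrestricted preprocessing and deflation. Its only other constraint is a mild bound on the spectrum. For images with sufficiently many jumps, $t$ steps with a preconditioner of order $\delta$ guarantee essentially no more than $(\delta+1)t$ steps with the DCT preconditioner. The hard images take only two values.

### Explicit problem sizes

Theorem 3.2 requires very large images, so we add two bounds with explicit, polynomial sizes. Theorem 3.4 treats a fixed preconditioner with an arbitrary low-rank update and gives nearly the right dependence on sparsity. Theorem 3.6 treats every preconditioner of bounded order, including nonsymmetric ones, with a weaker exponent.

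### Outline

Section 2 recalls the linear systems and the known PCG bounds. Section 3 states the results, and Section 4 relates them to the tomography test in [12]. Section 5 lists what remains open. The proofs are in Appendices A–C.

## 2. Preliminaries

### 2.1. Notation and nomenclature

Images live on an $n\times n$ grid with $N=n^2$ pixels and $K$ edges between neighboring pixels. The matrix $R\in\mathbb R^{K\times N}$ takes differences across edges. It is the Neumann gradient of [12] without its zero rows. Its kernel consists of the constant images, and $\mathcal V=\operatorname{col}(R^T)$ consists of the vectors with zero sum. A *jump* of $\mathbf x$ is an edge $e$ with $[R\mathbf x]_e\ne0$.

We write $D_{\mathbf w}=\operatorname{diag}(\mathbf w)$ and $\|\mathbf z\|_A^2=\mathbf z^TA\mathbf z$. The set $\Pi_t$ contains the real polynomials $\pi$ of degree at most $t$ with $\pi(0)=1$. Logarithms are natural, eigenvalues are counted with multiplicity, and arithmetic is exact.

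### 2.2. The IAS algorithm and its weighted Laplacians

For hyper-prior parameters $(r,\beta,\vartheta)$ in the range considered in [12], put $\eta=r\beta-3/2$. The IAS updates are

$$\theta_e=\vartheta\,\varphi\!\left(\frac{|[R\mathbf x]_e|}{\sqrt\vartheta}\right),\qquad \left(\nu^{-1}F^TF+R^TD_{\boldsymbol\theta}^{-1}R\right)\mathbf x=\nu^{-1}F^T\mathbf y.\tag{2.1}$$

Here $\nu$ is the noise variance, and $\varphi$ is positive, continuous, and strictly increasing. For images with values in $[0,a]$, define the *contrast* and the *weights* by

$$\kappa=\frac{\varphi(a/\sqrt\vartheta)}{\varphi(0)},\qquad w_e=\frac{\vartheta\varphi(0)}{\theta_e}\in[1/\kappa,1].$$

An image is *two-valued* if its values lie in $\{0,a\}$. Its weights are then $1/\kappa$ on jumps and $1$ elsewhere.

Up to scaling, applying the pseudoinverse of $D_{\boldsymbol\theta}^{-1/2}R$ to a vector amounts to solving

$$A(\mathbf w)\mathbf z=\mathbf b,\qquad A(\mathbf w)=R^TD_{\mathbf w}R,\qquad \mathbf b\in\mathcal V.\tag{2.2}$$

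Every $\mathbf b\in\mathcal V$ arises from some vector.

**Remark 2.1 (Every image is a MAP estimate).** Given $\bar{\mathbf x}$, compute $\bar{\boldsymbol\theta}$ from (2.1). Fix $\nu$, and take $F=I$ and $\mathbf y=\bar{\mathbf x}+\nu R^TD_{\bar{\boldsymbol\theta}}^{-1}R\bar{\mathbf x}$. Then $(\bar{\mathbf x},\bar{\boldsymbol\theta})$ is a fixed point of the IAS algorithm. If $r\ge1$ and $\eta>0$, the objective is strictly convex [12], so this point is the unique MAP estimate. The hard matrices below therefore occur at solutions of convex denoising problems.

### 2.3. Existing convergence results

Call a symmetric matrix $B$ *admissible* if $\mathbf v^TB\mathbf v>0$ for all nonzero $\mathbf v\in\mathcal V$. Let $\operatorname{spec}(B,A)$ be the spectrum of $A^{1/2}BA^{1/2}$ on $\mathcal V$. Started from zero, PCG minimizes $\|A^\dagger\mathbf b-\mathbf z\|_A$ over

$$\mathbf z\in\mathcal K_t=\operatorname{span}\{B\mathbf b,(BA)B\mathbf b,\dots,(BA)^{t-1}B\mathbf b\}.$$

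By [8], its worst-case relative error is

$$\operatorname{err}_t(B,A):=\max_{\mathbf 0\ne\mathbf b\in\mathcal V}\ \min_{\mathbf z\in\mathcal K_t}\frac{\|A^\dagger\mathbf b-\mathbf z\|_A}{\|A^\dagger\mathbf b\|_A}=\min_{\pi\in\Pi_t}\ \max_{\lambda\in\operatorname{spec}(B,A)}|\pi(\lambda)|.\tag{2.3}$$

Let $C_t\in\Pi_t$ be the Chebyshev polynomial $T_t$, shifted to $[1/\kappa,1]$ and normalized at zero. Its maximum modulus on that interval is

$$\mathcal E_t(\kappa)=\frac1{T_t\big(\frac{\kappa+1}{\kappa-1}\big)}=\frac1{\cosh\big(2t\operatorname{artanh}\kappa^{-1/2}\big)}.$$

The DCT preconditioner $B_{\rm DCT}=(R^TR)^\dagger$ has $\operatorname{spec}(B_{\rm DCT},A)\subset[1/\kappa,1]$. If the image has at most $s$ jumps, at most $s$ of these eigenvalues differ from $1$. Hence

$$\operatorname{err}_t(B_{\rm DCT},A)\le\mathcal E_t(\kappa),\qquad \operatorname{err}_{s+1}(B_{\rm DCT},A)=0.\tag{2.4}$$

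Finally, Lagrange interpolation at distinct positive points $\lambda_0,\dots,\lambda_t$ shows that every $\pi\in\Pi_t$ satisfies

$$\max_j|\pi(\lambda_j)|\ge\Big(\sum_{j=0}^t\prod_{i\ne j}|1-\lambda_j/\lambda_i|^{-1}\Big)^{-1}.\tag{2.5}$$

At the $t+1$ extremal points of $C_t$ the right-hand side equals $\mathcal E_t(\kappa)$, because $C_t$ and the Lagrange coefficients have the same alternating signs.

## 3. Limits of preconditioning

### 3.1. Preconditioners of bounded order

A matrix-valued function of $\mathbf w$ has *order* $\delta$ if it is a sum of terms, each depending on at most $\delta$ components of $\mathbf w$. The terms may be dense, discontinuous, and arbitrarily expensive to evaluate. Orders add under matrix multiplication.

**Definition 3.1.** The class $\mathcal B(\delta,m)$ consists of the maps from $[1/\kappa,1]^K$ to admissible matrices that have the form

$$B(\mathbf w)=B_{\sigma(\mathbf w)}(\mathbf w)+L(\mathbf w)$$

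and satisfy the following conditions.

1. The function $\sigma$ takes at most $2^m$ values, and each $B_\sigma(\cdot)$ has order $\delta$.
2. $\operatorname{rank}L(\mathbf w)\le m$.
3. $\operatorname{spec}(B(\mathbf w),A(\mathbf w))\subset[2^{-m},2^m]$.

The functions $\sigma$ and $L$ are otherwise arbitrary.

Every fixed matrix has order $0$, and $R^\dagger D_{\mathbf w}^{-1}(R^\dagger)^T$ has order $1$. The Jacobi preconditioner has order $4$, and the Green–Jacobi preconditioner has order $8$. Additive Schwarz methods with fixed patches of bounded size also have bounded order.

The index $\sigma$ can select from a library of stored factorizations or record quantized statistics of the image. The term $L$ can represent an adaptive coarse space or a recycled subspace.

### 3.2. The exact worst-case error

**Theorem 3.2.** *Let $\kappa>1$ and $0<\gamma<1$, and let $t\ge1$ and $\delta\ge0$ be integers.*

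1. *There are $c>0$ and $s_0$, depending only on $(\kappa,\gamma,t,\delta)$, with the following property. If $s_0\le s\le N$ and $B\in\mathcal B(\delta,cs)$, then some two-valued image with at most $s$ jumps satisfies*
$$\operatorname{err}_t(B(\mathbf w),A(\mathbf w))>\mathcal E_{(\delta+1)t}(\kappa)-\gamma.$$
2. *On every grid there is an admissible preconditioner of order $\delta$, with preconditioned spectrum in $[1/\kappa,2]$, such that*
$$\operatorname{err}_t(B(\mathbf w),A(\mathbf w))\le\mathcal E_{(\delta+1)t}(\kappa)\qquad\text{for all }\mathbf w\in[1/\kappa,1]^K.$$

*Proof.* See Appendix A. ∎

Fix $\kappa$, $t$, and $\delta$, and let $s\to\infty$ with $N\ge s$ and $\log_2(2\kappa)\le m=o(s)$. The two parts together give

$$\inf_{B\in\mathcal B(\delta,m)}\ \ \sup_{\substack{\mathbf x\in[0,a]^N\\ \text{at most }s\text{ jumps}}}\operatorname{err}_t(B(\mathbf w),A(\mathbf w))\ \longrightarrow\ \mathcal E_{(\delta+1)t}(\kappa).\tag{3.1}$$

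By (2.4), the limit is the guarantee for $(\delta+1)t$ steps of the method in [12]. Since (2.3) accounts for all eigenvalue clustering, (3.1) is stronger than a bound on condition numbers.

**Remark 3.3 (Scope).** The rank budget cannot be raised to $s$, since $A^\dagger-B_{\rm DCT}$ has rank at most $s$. Our constant $c$ is, however, extremely small. The theorem also counts iterations rather than flops. A preconditioner of order $\delta$ may be cheaper than $\delta+1$ DCT solves, so constant-factor savings remain possible.

### 3.3. Reused preconditioners and sparsity

For a fixed preconditioner with a low-rank update, far fewer jumps suffice. The preconditioner may even be designed with their locations known.

**Theorem 3.4.** *Let $\Omega_1,\dots,\Omega_k$ be disjoint sets of pixels, no two joined by an edge, each having between $1$ and $q$ boundary edges. Let $\hat B$ be a fixed admissible matrix. For each $\mathbf w$, let $B(\mathbf w)$ be admissible with $\operatorname{rank}(B(\mathbf w)-\hat B)\le d$. Suppose that $t\ge1$ and*

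$$\alpha:=\sqrt{8(q+d)t/k}<1.$$

*Then some image $\mathbf x=\sum_ia_i\mathbf 1_{\Omega_i}$ with $a_i\in[0,a]$ satisfies*

$$\operatorname{err}_t(B(\mathbf w),A(\mathbf w))\ge\mathcal E_t(\kappa^{1-\alpha}).$$

*Proof.* See Appendix B. ∎

It follows that neither bound in (2.4) can be improved much by a different fixed preconditioner.

**Corollary 3.5.** *Let $s\le N$, and suppose that $M:=\min\{\lfloor s/4\rfloor,\sqrt\kappa\}\ge3$. Let $t^\star$ be the least $t$ for which one fixed admissible matrix achieves $\operatorname{err}_t\le1/2$ on all images in $[0,a]^N$ with at most $s$ jumps. Then*

$$\frac{M}{32\log^2M}<t^\star\le\min\{s+1,\lceil\sqrt\kappa\,\rceil\}.$$

*Proof.* The upper bound follows from (2.4). For the lower bound, put $t=\lfloor M/(32\log^2M)\rfloor$. The case $t=0$ is trivial. Otherwise apply Theorem 3.4 to $\lfloor s/4\rfloor$ pairwise nonadjacent pixels, with $q=4$ and $d=0$.

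Then $\alpha\le1/\log M$, so $\kappa^{(1-\alpha)/2}\ge M/\mathrm e\ge2t$. Since $\operatorname{artanh}u\le1.1u$ on $[0,1/2]$, some image has error at least $1/\cosh(1.1)>1/2$. Hence $t^\star\ge t+1$. ∎

### 3.4. Bounded order on small grids

The last result needs neither symmetry nor a bound on the spectrum.

**Theorem 3.6.** *Let $B(\cdot)$ be any $N\times N$ matrix-valued function of order $\delta$. Let $t\ge1$ and $k=(\delta+1)t(t+1)+1$, and suppose that $n\ge2k+3$. Then there are a two-valued image and a nonzero $\mathbf b\in\mathcal V$ with*

$$\min_{\mathbf z\in\mathcal K_t}\frac{\|A^\dagger\mathbf b-\mathbf z\|_A^2}{\|A^\dagger\mathbf b\|_A^2}\ge1-\frac{24(k+1)^2}{\kappa}.$$

*Consequently, on any grid, relative error $1/2$ for all two-valued images and all $\mathbf b\in\mathcal V$ requires $t\ge\min\{\kappa,N\}^{1/4}/(5\sqrt{\delta+1})$.*

*Proof.* See Appendix C. ∎

## 4. Implications for the tomography test

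The DCT preconditioner is benchmarked in [12] with variances drawn from $[1,50]$. The hyper-priors of its tomography test permit much larger contrasts. For $r=1$ one has $\varphi(\tau)=(\eta+\sqrt{\eta^2+2\tau^2})/2$, and for $r=-1$ one has $\varphi(\tau)=(1+\tau^2/2)/|\eta|$. The table evaluates these formulas for $a=1$. It reports worst-case bounds rather than measured iteration counts.

| Setting | $\kappa$ | Least $t$ with $\mathcal E_t(\kappa)\le10^{-5}$ |
|---|---|---|
| Benchmark | $50$ | $43$ |
| $r=1,\ \eta=10^{-3},\ \vartheta=10^{-1}$ | $\approx2237$ | $289$ |
| $r=-1,\ \beta=1,\ \vartheta=5\cdot10^{-5}$ | $10001$ | $611$ |

By (3.1), no preconditioner in $\mathcal B(\delta,o(N))$ can reduce these counts by more than the factor $\delta+1$ uniformly over grids, images, and right-hand sides. In the $\ell_1$ limit, where $r=1$ and $\eta\to0$, the worst-case count therefore grows like $\eta^{-1/2}$ for every fixed $\delta$.

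## 5. Summary

We determined the limiting minimax PCG error for the weighted Laplacians of the IAS algorithm over the class in Definition 3.1. The DCT preconditioner attains it for order zero, and its Chebyshev polynomial versions attain it for every higher order. A worst-case iteration count bounded independently of both grid and contrast therefore requires leaving this class. Multilevel methods and nearly linear time Laplacian solvers [18] are not covered by our bounds.

Our right-hand sides are worst-case, and we do not claim that the outer iteration in [12] generates them. We also leave open whether (3.1) is approached at polynomial image size when $\delta\ge1$, and whether the logarithms in Corollary 3.5 are needed.

## Appendix A. Proof of Theorem 3.2

**Upper bound.** This is classical Chebyshev polynomial preconditioning [10]. Write $C_{\delta+1}(\lambda)=1-\lambda\chi(\lambda)$, and set $B=\chi(B_{\rm DCT}A)B_{\rm DCT}$. This matrix is symmetric and is a polynomial of degree $\delta$ in $\mathbf w$. Moreover,

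$$\operatorname{spec}(B,A)\subset[1-\mathcal E_{\delta+1}(\kappa),\,1+\mathcal E_{\delta+1}(\kappa)]\subset[1/\kappa,2].$$

Thus $B$ is admissible, and its error is at most $1/T_t(1/\mathcal E_{\delta+1}(\kappa))$. This equals $\mathcal E_{(\delta+1)t}(\kappa)$ because $T_t\circ T_{\delta+1}=T_{(\delta+1)t}$.

**Lower bound.** The difficulty is that $\sigma$, $L$, and the PCG polynomial may all change with the image. We find a Boolean cube of images on which $\sigma$ and the polynomial are constant, and a right-hand side on which $L$ has no effect. The ingredients are the arithmetic-mean conductivity of a laminate [14], the box-counting argument of Erdős [5], and Minsky–Papert symmetrization [15].

Put $D=(\delta+1)t$ and $\varepsilon=\gamma/5$. For an integer $P$, let

$$\bar w_j=\frac1\kappa+\Big(1-\frac1\kappa\Big)\frac j{P+1},\qquad j=0,\dots,P.$$

These points become dense in $[1/\kappa,1]$ as $P\to\infty$. Applying (2.5) at those nearest to the extremal points of $C_D$, we can fix $P\ge D$ such that

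$$\max_{0\le j\le P}|\pi(\bar w_j)|\ge\mathcal E_D(\kappa)-\varepsilon\qquad\text{for all }\pi\in\Pi_D.\tag{A.1}$$

Let $p=P(P+1)$. Choose an integer $W\ge3\kappa p^2/\varepsilon$, and then a multiple $H$ of $p$ with $H\ge\kappa W^2/\varepsilon$.

### Laminated tiles

A *tile* has $H$ rows and has columns $-W,\dots,W$. It is surrounded by its own one-pixel frame of zeros. Each row is either *blank*, meaning identically zero, or *striped*, meaning $0,a,0,a,\dots$. Horizontal edges of the tile have weight $1$ in a blank row and $1/\kappa$ in a striped row.

The rows repeat with period $p$. One period consists of $P$ *layers* of $P$ rows each, and every layer is followed by one striped separator row. The *pattern* of a tile is a vector $\mathbf g\in\{0,1\}^P$: layer $k$ is blank if $g_k=1$ and striped otherwise.

Because of the separators, each edge weight depends on at most one bit of the pattern. The mean horizontal weight is $\bar w_{|\mathbf g|}$, where $|\mathbf g|=\sum_kg_k$.

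For tile $i$, let $\mathbf b_i\in\mathcal V$ equal $2$ on its middle column, $-1$ on its two outer columns, and $0$ elsewhere.

**Lemma A.1.** *Suppose that the tiles $i\in I$ of a two-valued image all have pattern $\mathbf g$. Let $\mathbf b=(2WH)^{-1/2}\sum_{i\in I}\xi_i\mathbf b_i$ with $\sum_i\xi_i^2=1$. Then*

$$\big|\bar w_{|\mathbf g|}\,\mathbf b^TA^\dagger\mathbf b-1\big|\le\varepsilon.$$

*Proof.* Write $\bar w=\bar w_{|\mathbf g|}$, and let $u_j$ be the horizontal weight in row $j$. We use the Dirichlet and Thomson principles,

$$\mathbf b^TA^\dagger\mathbf b=\max_{R\boldsymbol\phi\ne\mathbf 0}\frac{(\mathbf b^T\boldsymbol\phi)^2}{\boldsymbol\phi^TA\boldsymbol\phi}=\min_{R^T\mathbf f=\mathbf b}\ \sum_e\frac{f_e^2}{w_e}.\tag{A.2}$$

Let $\boldsymbol\phi_i$ equal $W-|l|$ on column $l$ of tile $i$, and zero outside that tile. Then $\mathbf b_i^T\boldsymbol\phi_i=2WH$. The horizontal edges contribute $2WH\bar w$ to its energy, and the edges to the top and bottom of the frame contribute at most $2W^3$.

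The gradients of different $\boldsymbol\phi_i$ have disjoint supports. Testing (A.2) with $\sum_i\xi_i\boldsymbol\phi_i$ therefore gives

$$\bar w\,\mathbf b^TA^\dagger\mathbf b\ge\frac{\bar w}{\bar w+W^2/H}\ge1-\frac{\kappa W^2}H\ge1-\varepsilon.$$

For the other direction, send flow $u_j/\bar w$ along row $j$ from the middle column to each outer column. This has energy $2WH/\bar w$. The divergence still required in row $j$ is $2(1-u_j/\bar w)$ in the middle column and $-(1-u_j/\bar w)$ in each outer column.

The partial sums of $1-u_j/\bar w$ vanish after every period and have modulus at most $p$. Vertical flows of modulus at most $2p$, $p$, and $p$ in these three columns therefore supply the missing divergence without leaving the tile. Their energy is at most $6\kappa p^2H$. Combining the tile flows with coefficients $\xi_i/\sqrt{2WH}$ gives

$$\bar w\,\mathbf b^TA^\dagger\mathbf b\le1+3\kappa p^2/W\le1+\varepsilon.\qquad∎$$

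### A monochromatic cube

**Lemma A.2.** *Color $(\{0,1\}^J)^P$ with fewer than $\exp(8^{-P-1}J)$ colors. Then there are $\mathbf v_k^0,\mathbf v_k^1\in\{0,1\}^J$, for $k=1,\dots,P$, with the following properties.*

1. *All points $(\mathbf v_1^{g_1},\dots,\mathbf v_P^{g_P})$ with $\mathbf g\in\{0,1\}^P$ have the same color.*
2. *The set $I=\{i:\ [\mathbf v_k^0]_i=0\text{ and }[\mathbf v_k^1]_i=1\text{ for all }k\}$ has more than $4^{-P}J/2$ elements.*

*Proof.* Take a color class of density $\mu_0>\exp(-8^{-P-1}J)$. Choose the $2P$ vectors independently and uniformly. Let $\mu_k$ be the probability that all $2^k$ points with $g_{k+1}=\dots=g_P=0$ lie in this class.

Condition on all vectors except $\mathbf v_k^0$ and $\mathbf v_k^1$. The requirements for $g_k=0$ and for $g_k=1$ are then independent and equally likely. The Cauchy–Schwarz inequality gives $\mu_k\ge\mu_{k-1}^2$, so

$$\mu_P\ge\mu_0^{2^P}>\exp(-4^{-P}J/8).$$

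The size of $I$ is binomial with mean $4^{-P}J$. By the Chernoff bound, property 2 fails with probability at most $\exp(-4^{-P}J/8)$. Hence both properties hold for some choice. ∎

### Completion of the proof

A framed tile fits in a square of side $\ell=\max\{2W+3,H+2\}$. Set

$$c=\frac{8^{-P-3}}{\ell^2t^2},\qquad s_0=8^{P+3}\ell^2\,t\log(1+t/\varepsilon).$$

For $s_0\le s\le N$, place $J=\lfloor\sqrt{s/2}/\ell\rfloor^2\ge s/(8\ell^2)$ framed tiles in a square of side at most $\sqrt{s/2}$. Set all other pixels to zero. Every choice of patterns gives a two-valued image with at most $s$ jumps. We identify these choices with $(\{0,1\}^J)^P$, where the $k$th factor lists the $k$th bits of all tiles.

Suppose, for a contradiction, that $B\in\mathcal B(\delta,cs)$ has error at most $\mathcal E_D(\kappa)-5\varepsilon$ on all these images.

*Step 1: Reduce to finitely many polynomials.* Put $\Lambda=2^{cs}$. For each image, write a minimizer in (2.3) as $\prod_{j=1}^t(1-\zeta_j\lambda)$ with $\zeta_j\in\mathbb C$. Every eigenvalue $\lambda$ has $1/\lambda\in[0,\Lambda]$. Projecting each $\zeta_j$ onto $[0,\Lambda]$ therefore does not increase the modulus of any factor on the spectrum.

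Next round each $\zeta_j$ down to a multiple of $\varepsilon/(t\Lambda^{2t-1})$. Each factor has modulus at most $\Lambda^2$ on the spectrum, so the product changes there by at most $\varepsilon$. We obtain $\pi\in\Pi_t$ with

$$\max_{\lambda\in\operatorname{spec}(B,A)}|\pi(\lambda)|\le\mathcal E_D(\kappa)-4\varepsilon.\tag{A.3}$$

It belongs to a fixed list of at most $(1+t\Lambda^{2t}/\varepsilon)^t$ polynomials.

*Step 2: Make the index and the polynomial constant.* Color each choice of patterns by the pair $(\sigma,\pi)$. The logarithm of the number of colors is at most

$$(1+2t^2)cs+t\log(1+t/\varepsilon)\le4\cdot8^{-P-3}s/\ell^2<8^{-P-1}J.$$

Lemma A.2 gives images indexed by $\mathbf g\in\{0,1\}^P$ that share one $\sigma$ and one $\pi$. In image $\mathbf g$, every tile in $I$ has pattern $\mathbf g$. Every edge weight, anywhere in the grid, depends on at most one component of $\mathbf g$.

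A function of $\delta$ bits is a polynomial of degree at most $\delta$ in those bits. Thus, on this cube, $A(\mathbf g)$ has degree at most $1$ and $B_\sigma(\mathbf g)$ has degree at most $\delta$.

*Step 3: Remove the low-rank term.* Take $\mathbf b$ as in Lemma A.1, and impose

$$L(\mathbf g)\big(A(\mathbf g)B_\sigma(\mathbf g)\big)^j\mathbf b=\mathbf 0\qquad\text{for }0\le j<t\text{ and all }\mathbf g\in\{0,1\}^P.$$

These are at most $2^Pt\,cs$ independent homogeneous linear conditions on $(\xi_i)_{i\in I}$. Since

$$2^Pt\,cs<4^{-P}s/(16\ell^2)<|I|,$$

they have a solution of unit norm, which we fix. Induction on $j$ then gives $(BA)^jB\mathbf b=(B_\sigma A)^jB_\sigma\mathbf b$ for $j<t$ throughout the cube.

Write $\pi(\lambda)=1-\lambda\chi(\lambda)$. It follows that

$$h(\mathbf g):=\mathbf b^T\chi(BA)B\,\mathbf b=\mathbf b^T\chi(B_\sigma A)B_\sigma\mathbf b$$

is a polynomial in $\mathbf g$ of degree at most $(t-1)(\delta+1)+\delta=D-1$.

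*Step 4: Symmetrize.* Let $\mathbf z=A^\dagger\mathbf b$ and $\varrho=\mathbf b^TA^\dagger\mathbf b$. Then $\varrho-h=\mathbf z^TA\,\pi(BA)\mathbf z$, so (A.3) gives $|\varrho-h|\le(\mathcal E_D(\kappa)-4\varepsilon)\varrho$. Together with Lemma A.1, this yields

$$|1-\bar w_{|\mathbf g|}h(\mathbf g)|\le\varepsilon+(1+\varepsilon)(\mathcal E_D(\kappa)-4\varepsilon)\le\mathcal E_D(\kappa)-2\varepsilon.\tag{A.4}$$

The average of a multilinear monomial of degree $l$ over $\{|\mathbf g|=j\}$ is $\binom jl/\binom Pl$, a polynomial of degree $l$ in $j$. Since $j$ is an affine function of $\bar w_j$, the average of $h$ over this set is $\tilde h(\bar w_j)$ for a polynomial $\tilde h$ of degree at most $D-1$.

By (A.4), the polynomial $1-\lambda\tilde h(\lambda)\in\Pi_D$ has modulus at most $\mathcal E_D(\kappa)-2\varepsilon$ at every $\bar w_j$. This contradicts (A.1). ∎

## Appendix B. Proof of Theorem 3.4

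Fast convergence forces the spectrum into a few short intervals. We show that this cannot happen for all weights. The argument adapts the Wegner estimate for random operators [19] and the interlacing device of Combes, Germinet, and Klein [2]. A *log-eigenvalue* is the logarithm of an eigenvalue.

**Lemma B.1.** *Let $\kappa'>1$. If $\operatorname{err}_t(B,A)<\mathcal E_t(\kappa')$, then $\log\operatorname{spec}(B,A)$ is covered by at most $t$ closed intervals of total length at most $\log\kappa'$.*

*Proof.* Let $1/\kappa'=\xi_0<\dots<\xi_t=1$ be the Chebyshev extremal points. Let $\lambda_0$ be the least eigenvalue. Recursively, let $\lambda_j$ be the least eigenvalue exceeding $\lambda_{j-1}\xi_j/\xi_{j-1}$.

If $\lambda_t$ exists, then $\lambda_j/\lambda_i\ge\xi_j/\xi_i$ whenever $j>i$. Hence $|1-\lambda_j/\lambda_i|\ge|1-\xi_j/\xi_i|$ for all $i\ne j$. By (2.3) and (2.5), the error is then at least $\mathcal E_t(\kappa')$, contrary to assumption.

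The recursion therefore stops earlier. The intervals $[\lambda_{j-1},\lambda_{j-1}\xi_j/\xi_{j-1}]$ constructed up to that point cover the spectrum. ∎

The next lemma is the finite-dimensional form of spectral averaging [3]. We include its short proof.

**Lemma B.2.** *Let $X_0$ be real symmetric, let $X_\tau=X_0+\tau CC^T$ with $C$ real, and let $\|\mathbf a\|_2\le1$. For every Borel function $f\ge0$,*

$$\int_{\mathbb R}\mathbf a^TC^Tf(X_\tau)C\mathbf a\,d\tau\le\int_{\mathbb R}f(\lambda)\,d\lambda.$$

*Proof.* Let $U$ have orthonormal columns spanning the row space of $C$. Replacing $(C,\mathbf a)$ by $(CU,U^T\mathbf a)$, we may assume that $C$ has full column rank.

For $\operatorname{Im}\zeta>0$, put $\Gamma(\tau)=C^T(X_\tau-\zeta)^{-1}C$. The imaginary part of $\Gamma(0)$ is positive definite, and the resolvent identity gives $\Gamma(\tau)=(\Gamma(0)^{-1}+\tau I)^{-1}$. All poles of $\Gamma$ thus lie in the open upper half-plane, and $\Gamma(\tau)=\tau^{-1}I+O(|\tau|^{-2})$ at infinity. Deforming the contour into the lower half-plane gives

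$$\int_{\mathbb R}\operatorname{Im}\big(\mathbf a^T\Gamma(\tau)\mathbf a\big)\,d\tau=\pi\|\mathbf a\|_2^2.$$

The $\tau$-integral of the spectral measure of $C\mathbf a$ therefore has the same Poisson transform as $\|\mathbf a\|_2^2$ times Lebesgue measure. Hence the two measures coincide. ∎

*Proof of Theorem 3.4.* Compress all matrices to $\mathcal V$. This preserves the preconditioned spectra and the rank bound. For the images in the theorem, the boundary edges of $\Omega_i$ share a weight $u_i$, and all other edges have weight $1$. By continuity of $\varphi$, every $\mathbf u\in[1/\kappa,1]^k$ occurs. Put

$$X(\mathbf u)=\hat B^{1/2}A(\mathbf u)\hat B^{1/2},\qquad \ell=\log\kappa,\qquad h=\frac{\alpha\ell}{4t}.$$

The spectrum of $X(\mathbf u)$ is $\operatorname{spec}(\hat B,A(\mathbf u))$. We use interlacing in the following form: a symmetric perturbation of rank at most $d$ changes the number of eigenvalues in any interval by at most $d$.

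Suppose that the conclusion fails. By Lemma B.1 and interlacing, each $\mathbf u$ has a *cover* consisting of at most $t$ intervals of total length at most $(1-\alpha)\ell$, such that every complementary interval contains at most $d$ log-eigenvalues of $X(\mathbf u)$.

*Step 1: Few eigenvalues are isolated.* Call a log-eigenvalue $\tau$ of $X(\mathbf u)$ *isolated* if $[\tau-h,\tau+h]$ contains at most $q+d$ log-eigenvalues of $X(\mathbf u)$. An interval of length $h$ contains at most $q+d$ isolated ones. The cover lies in at most $(1-\alpha)\ell/h+t$ such intervals. The number $Z(\mathbf u)$ of isolated log-eigenvalues therefore satisfies

$$Z(\mathbf u)\le(q+d)\Big(\frac{(1-\alpha)\ell}h+t\Big)+(t+1)d\le(q+d)\,t\,\Big(\frac4\alpha-1\Big).\tag{B.1}$$

*Step 2: Assign spectral mass to the regions.* Let $\boldsymbol\phi_i$ be the projection of $\mathbf 1_{\Omega_i}$ onto $\mathcal V$. Let $R_i$ consist of the rows of $R$ on the boundary of $\Omega_i$. Then $A\boldsymbol\phi_i=u_iR_i^TR_i\boldsymbol\phi_i$, and the $\boldsymbol\phi_i$ are pairwise $A$-orthogonal.

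Let $\mathbf v_j$ be orthonormal eigenvectors of $X(\mathbf u)$ with eigenvalues $\lambda_j$. The vectors $\boldsymbol\psi_j=\lambda_j^{-1/2}\hat B^{1/2}\mathbf v_j$ form an $A$-orthonormal basis of $\mathcal V$. With $C_i=\hat B^{1/2}R_i^T$ and $\mathbf a_i=R_i\boldsymbol\phi_i/\|R_i\boldsymbol\phi_i\|_2$, define

$$\mu_{ij}=\frac{(\boldsymbol\psi_j^TA\boldsymbol\phi_i)^2}{\|\boldsymbol\phi_i\|_A^2}=\frac{u_i\,(\mathbf v_j^TC_i\mathbf a_i)^2}{\lambda_j},\qquad \mu_i(U)=\sum_{j:\ \log\lambda_j\in U}\mu_{ij}.$$

Parseval's identity gives $\sum_j\mu_{ij}=1$, and Bessel's inequality gives $\sum_i\mu_{ij}\le1$.

As a function of $u_i$ alone, $X(\mathbf u)$ has the form $X_0+u_iC_iC_i^T$. Lemma B.2, with $f(\lambda)=\mathbf 1_U(\log\lambda)/\lambda$ for $\lambda>0$ and $f=0$ otherwise, shows that

$$\int_{1/\kappa}^1\mu_i(U)\,\frac{du_i}{u_i}\le|U|\tag{B.2}$$

for every Borel set $U$ that does not depend on $u_i$.

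*Step 3: Many eigenvalues are isolated on average.* Let $\mathbf u^{(i)}$ be $\mathbf u$ with $u_i$ replaced by $1$. Let $U_i$ be the set of $\tau$ for which $[\tau-h,\tau+h]$ contains more than $d$ log-eigenvalues of $X(\mathbf u^{(i)})$. This set does not depend on $u_i$. Each such window meets the cover for $\mathbf u^{(i)}$, so

$$|U_i|\le(1-\alpha)\ell+2th=(1-\alpha/2)\ell.$$

The matrices $X(\mathbf u)$ and $X(\mathbf u^{(i)})$ differ by rank at most $q$. Hence every log-eigenvalue of $X(\mathbf u)$ outside $U_i$ is isolated, and

$$\sum_{i=1}^k\big(1-\mu_i(U_i)\big)\le\sum_{j\text{ isolated}}\ \sum_{i=1}^k\mu_{ij}\le Z(\mathbf u).$$

Take the $\log u_i$ independent and uniform on $[-\ell,0]$. By (B.2), each $\mu_i(U_i)$ has expectation at most $1-\alpha/2$. Thus

$$\mathbb EZ\ge\frac{k\alpha}2=\frac{4(q+d)t}\alpha,$$

which contradicts (B.1). ∎

## Appendix C. Proof of Theorem 3.6

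We encode parity as connectivity, a standard device in complexity theory [9]. We then use the fact that parity is orthogonal to polynomials of lower degree [15].

*The images.* Index the pixels from $(0,0)$. For $\mathbf g\in\{0,1\}^k$, give the following pixels the value $a$, and all others the value $0$:

1. the *nodes* $(2i,2j)$ with $i,j\ge0$ and $i+j\le k$;
2. for each node with $i+j<k$, the pixel $(2i+1,2j)$ if $g_{i+j+1}=0$, or the pixel $(2i,2j+1)$ if $g_{i+j+1}=1$;
3. the pixels $(l,2j)$ with $j$ even, $0\le j\le k$, and $2(k-j)<l\le2k+2$;
4. the pixels $(2k+2,l)$ with $0\le l\le2k$.

Only the pixels in item 2 depend on $\mathbf g$, and no two of them are adjacent. Each weight therefore depends on at most one bit. Consequently $A$ and $B$ are polynomials in $\mathbf g$ of degrees at most $1$ and $\delta$.

Let $\mathbf b$ equal $1$ at $(0,0)$, $-1$ at $(2k+2,0)$, and $0$ elsewhere. Put $\varrho(\mathbf g)=\mathbf b^TA^\dagger\mathbf b$. All connections between two consecutive antidiagonals of nodes are parallel, so items 1 and 2 form disjoint paths. The path from $(0,0)$ has $2k+1$ pixels and ends at $(2k-2|\mathbf g|,2|\mathbf g|)$.

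If $|\mathbf g|$ is even, this path continues through items 3 and 4 to $(2k+2,0)$. It uses at most $\Theta:=6k+2$ edges in total, all of weight $1$. If $|\mathbf g|$ is odd, the path is an entire connected component of the pixels with value $a$. At most $4k+4$ edges leave it, all of weight $1/\kappa$.

Use the unit flow along the path in (A.2) in the first case, and the indicator of the component in the second. This gives

$$\varrho(\mathbf g)\le\Theta\quad\text{for even }|\mathbf g|,\qquad \varrho(\mathbf g)\ge\frac\kappa{4k+4}\quad\text{for odd }|\mathbf g|.\tag{C.1}$$

*The Krylov space.* For $1\le i,j\le t$, set $\mathbf z_j=(BA)^{j-1}B\mathbf b$, $G_{ij}=\mathbf z_i^TA\mathbf z_j$, and $f_j=\mathbf b^T\mathbf z_j$. Define

$$Y(\mathbf g)=\max_{\mathbf c\in\mathbb R^t}\big(2\mathbf f^T\mathbf c-\mathbf c^TG\mathbf c\big)=\varrho(\mathbf g)-\min_{\mathbf z\in\mathcal K_t}\|A^\dagger\mathbf b-\mathbf z\|_A^2.$$

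As $\tau\downarrow0$, the quantity $\mathbf f^T(G+\tau I)^{-1}\mathbf f$ increases to $Y(\mathbf g)$. For $\tau>0$, consider

$$\Delta_\tau(\mathbf g)=\det\begin{bmatrix}\Theta&\mathbf f^T\\ \mathbf f&G+\tau I\end{bmatrix}=\det(G+\tau I)\,\big(\Theta-\mathbf f^T(G+\tau I)^{-1}\mathbf f\big).$$

Index the rows and columns by $0,\dots,t$. Entry $(i,j)$ has degree at most $(i+j)(\delta+1)$ in $\mathbf g$. Hence $\Delta_\tau$ has degree at most $(\delta+1)t(t+1)<k$, and

$$\sum_{\mathbf g\in\{0,1\}^k}(-1)^{|\mathbf g|}\Delta_\tau(\mathbf g)=0.\tag{C.2}$$

For even $|\mathbf g|$ we have $Y\le\varrho\le\Theta$, so $\Delta_\tau\ge0$. If $Y>\Theta$ held for every odd $|\mathbf g|$, then $\Delta_\tau$ would be negative at all those points for small $\tau$, contradicting (C.2).

Some $\mathbf g$ with odd $|\mathbf g|$ therefore has $Y\le\Theta$. By (C.1), its squared relative error is

$$1-\frac Y\varrho\ge1-\frac{(6k+2)(4k+4)}\kappa\ge1-\frac{24(k+1)^2}\kappa.$$

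Finally, worst-case relative error $1/2$ forces $n\le2k+2$ or $\kappa\le32(k+1)^2$. In either case,

$$\min\{\kappa,N\}^{1/2}\le6(k+1)\le24(\delta+1)t^2,$$

which gives the last assertion. ∎
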